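# A Short Proof of the Range Expansion Bounds for Truncated Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the st-MINCUT based move making algorithm of Kumar and Torr for random fields with non-negative unary potentials and truncated convex pairwise potentials. Its stated multiplicative bounds are $2+\sqrt2$ for the truncated linear metric and $O(\sqrt M)$ for the truncated quadratic semi-metric, where $M$ is the truncation factor. We derive both from one short argument. Summed over all intervals of labels, the cost that the cuts charge to a pair of labels is at most the $\ell_1$ distance between two translates of a single function. The bounds can then be read off from the height and the area of that function.

We analyse the form of the algorithm, also used in later work, in which the "keep the current label" option is open to every variable. The graph originally printed closes this option for some variables. We show that with that graph, and an arbitrary initial labelling, no finite bound holds when $M>3$.

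## 1 Introduction

Many labelling tasks in computer vision amount to minimizing the Gibbs energy of a discrete random field. We are given variables $a$, a set $\mathcal E$ of neighbouring pairs (each listed once, in an arbitrary order), and labels $\{0,\dots,h-1\}$. In a *truncated convex model*, the energy of a labelling $f$ is $Q(f)=U(f)+P(f)$, where

$$U(f)=\sum_a\theta_a(f(a)),\qquad P(f)=\sum_{(a,b)\in\mathcal E}w_{ab}\min\{d(f(a)-f(b)),M\}. \tag{1}$$

Throughout, $\theta_a\ge0$, $w_{ab}\ge 0$ and $M>0$. The function $d:\mathbb Z\to\mathbb R$ is even and convex, with $d(0)=0$ and $d(1)>0$. Its increments on the non-negative integers are therefore positive and non-decreasing, so

$$d(x-y)\le d(x)-d(y)\quad\text{and}\quad x\,d(1)\le d(x)\qquad(x\ge y\ge0). \tag{2}$$

The main examples are $d(x)=|x|$ and $d(x)=x^2$. An algorithm has *multiplicative bound* $\rho$ if its output always has energy at most $\rho$ times the minimum.

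### 1.1 Related Work

Without truncation, one st-MINCUT minimizes the energy exactly [4]. With truncation, the problem is NP-hard. Chekuri *et al.* [2] obtained the factors $2+\sqrt2$ (linear) and $O(\sqrt M)$ (quadratic) by rounding a linear programming (LP) relaxation over randomly shifted intervals of labels.

Move making algorithms avoid solving the LP. For the truncated linear metric, $\alpha$-expansion [1] has bound $2M$. Gupta and Tardos [3] lowered this to $4$ by offering a whole interval of labels in each move. Kumar and Torr [7] combined such moves with a graph of Veksler [11] and stated bounds matching those of [2]. The analysis appears in the journal version [8], where the algorithm is named *range expansion*.

That analysis compares the current labelling with a test move built from an optimal one, and averages over random partitions of the labels into intervals. It classifies neighbouring pairs by which endpoints fall in an interval, splits the resulting expectation into cases by the distance between the two labels, and treats the linear and quadratic models separately. Pansari and Kumar [10] extend this approach to high-order potentials. Kumar and Dokania [6] show that the bound of a suitably designed interval move equals the factor of the corresponding rounding scheme. To obtain numbers from that result, one still has to analyse the rounding.

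### 1.2 Our Results

For intervals of $L$ labels, define the *profile* $\phi:\mathbb Z\to\mathbb R$ and the number $\rho$ by

$$\phi(k)=\begin{cases}M+d(k)-d(1)&1\le k\le L,\\ 0&\text{otherwise,}\end{cases}\qquad\quad \rho=\frac2L\max\Big\{\frac{\phi(L)}{d(1)},\ \frac1M\sum_k\phi(k)\Big\}. \tag{3}$$

We prove that the algorithm of section 2 has multiplicative bound $\rho$, for every model (1), every $L\ge1$ and every initial labelling (Theorem 1). Substituting the two standard distances gives $2+\sqrt2$ and $O(\sqrt M)$ (Corollary 1). The same bound holds relative to the value of the LP relaxation (§2.3).

The graph and the test move come from [1, 3, 7, 11]. The new step is to bound the cost of a pair by $|\phi(x)-\phi(y)|$. After that, the triangle inequality replaces the random partitions, the classes of pairs, the cases on the distance and the separate quadratic argument. Translates of a bump function are a familiar way to embed a truncated line in $\ell_1$; here the graph itself supplies the bump. The proof uses no outside result.

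We depart from the text of [7] in one respect. There, a variable whose current label lies in the interval can keep that label only by selecting it from the interval. We let it also use the "keep" option, as in [10, equations (5)–(6)]. The labellings reachable in one move are the same, but their cut costs can differ. Section 3 shows that the bounds are false without this change.

## 2 Description of the Algorithm

Fix an integer $L\ge1$ and let $I_r=[r+1,r+L]$. As in [10], we use every interval that meets the label set, so $-L\le r\le h-2$. Each label lies in exactly $L$ of these intervals. Integers that are not labels receive infinite unary potential.

Given a labelling $f$ and an interval $I_r$, a *move* $x$ assigns to each variable a number $x_a\in\{0,\dots,L\}$. It produces the labelling $f^x$ in which $a$ keeps $f(a)$ if $x_a=0$, and takes the label $r+x_a$ otherwise.

| |
|---|
| **Initialization.** Start from any labelling $f$. |
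| **Iteration.** Pick $r$. Let $f_r$ be the labelling produced by a minimum cut of the graph of §2.1. Replace $f$ by $f_r$ unless this raises the energy. |
| **Termination.** Stop once $Q(f_r)\ge Q(f)$ for all $r$. |

Table 1: *Range expansion.*

### 2.1 Graph Construction

**Representing Unary Potentials.** Each variable $a$ has a chain of vertices $s=a_0,a_1,\dots,a_L,a_{L+1}=t$. The arc $(a_0,a_1)$ has capacity $\theta_a(f(a))$. For $1\le k\le L$, the arc $(a_k,a_{k+1})$ has capacity $\theta_a(r+k)$. The reverse arcs have infinite capacity. A finite cut thus has exactly $a_0,\dots,a_{x_a}$ on the source side, for some move $x$, and these arcs contribute $U(f^x)$.

**Representing Pairwise Potentials.** Write

$$\Delta(j)=d(j+1)-2d(j)+d(j-1),\qquad e(k)=\tfrac12\big(d(k)+d(L-k)\big),\qquad m_{ab}=\min\{d(f(a)-f(b)),M\}.$$

Each $(a,b)\in\mathcal E$ adds the following arcs, with all capacities multiplied by $w_{ab}$.

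1. Arcs in both directions between $a_k$ and $b_l$, of capacity $\frac12\Delta(k-l)$, for $1\le k,l\le L$ with $(k,l)\ne(1,1)$.
2. Arcs $(a_k,a_{k+1})$ and $(b_k,b_{k+1})$, of capacity $e(k)$, for $1\le k\le L$.
3. Arcs of capacity $M+\frac12d(L)$ joining a new vertex $p_{ab}$ to $a_1$ and to $b_1$ in both directions, and an arc $(s,p_{ab})$ of capacity $m_{ab}+d(L)$.

**Lemma 1.** *Up to a constant independent of $x$, the cheapest cut that induces the move $x$ costs*

$$C(x)=U(f^x)+\sum_{(a,b)\in\mathcal E}w_{ab}\,c_{ab}(x_a,x_b),$$

*where $c_{ab}(0,0)=m_{ab}$ and, for $x,y\ge1$, we have $c_{ab}(x,y)=d(x-y)$ and $c_{ab}(x,0)=c_{ab}(0,x)=\phi(x)$.*

*Proof.* Fix a pair, take $w_{ab}=1$, and write $x=x_a$, $y=x_b$. For the moment, include the omitted arcs: $(k,l)=(1,1)$ in group 1 and $k=0$ in group 2. Telescoping in both indices gives

$$\sum_{k=1}^{x}\sum_{l=y+1}^{L}\Delta(k-l)=d(x-y)+d(L)-d(y)-d(L-x).$$

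Averaging this with its mirror image, group 1 contributes $d(x-y)+d(L)-e(x)-e(y)$. Group 2 adds $e(x)+e(y)$. Now subtract the omitted arcs, using $\frac12\Delta(0)=d(1)$ and $e(0)=\frac12d(L)$, and place $p_{ab}$ on its cheaper side:

| | groups 1 and 2 | group 3 |
|---|---|---|
| $x,y\ge1$ | $d(x-y)+d(L)$ | $0$ |
| $x\ge1,\ y=0$ | $d(x)-d(1)+\frac12d(L)$ | $M+\frac12d(L)$ |
| $x=y=0$ | $0$ | $m_{ab}+d(L)$ |

The remaining case is symmetric. Each row sums to $c_{ab}(x,y)+d(L)$. ∎

### 2.2 Properties of the Algorithm

Charge each pairwise term of $Q(f)$ to the first variable of its pair. That is, put $q_a=\theta_a(f(a))+\sum_{b:(a,b)\in\mathcal E}w_{ab}m_{ab}$, so that $\sum_aq_a=Q(f)$.

**Lemma 2.** *For every interval $I_r$ and every move $x$,*

$$Q(f_r)-Q(f)\le\sum_{a:\,x_a\ne0}\big(\theta_a(r+x_a)-q_a\big)+\sum_{(a,b)\in\mathcal E}w_{ab}\,|\phi(x_a)-\phi(x_b)|.$$

*Proof.* Since $\phi\ge M$ on $[1,L]$, each $c_{ab}$ is at least the true truncated distance. Hence the cost $C$ of any move is at least the energy of the labelling it produces. The minimum cut minimizes $C$, so $Q(f_r)\le C(x)$. Next,

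$$c_{ab}(x_a,x_b)\le \mathbf 1[x_a=0]\,m_{ab}+|\phi(x_a)-\phi(x_b)|.$$

This is immediate if $x_a$ or $x_b$ is $0$, and is the first inequality of (2) otherwise. Summing over the pairs gives

$$C(x)\le\sum_{a:\,x_a=0}q_a+\sum_{a:\,x_a\ne0}\theta_a(r+x_a)+\sum_{(a,b)\in\mathcal E}w_{ab}\,|\phi(x_a)-\phi(x_b)|.$$

Subtract $Q(f)=\sum_a q_a$. ∎

**Lemma 3.** *For all integers $i$ and $j$,*

$$D(i,j):=\sum_{r\in\mathbb Z}|\phi(i-r)-\phi(j-r)|\le\rho L\min\{d(i-j),M\}.$$

*Proof.* The profile climbs from $0$ to $\phi(L)$ and drops back to $0$, so $D(i,i+1)=2\phi(L)\le\rho L\,d(1)$. The triangle inequality and (2) give $D(i,j)\le\rho L\,d(1)\,|i-j|\le\rho L\,d(i-j)$. Also, $D(i,j)\le2\sum_k\phi(k)\le\rho LM$. ∎

**Theorem 1.** *For any model (1) and any $L\ge1$, suppose the algorithm of Table 1, with the graph of §2.1, stops at $f$. Then every labelling $g$ satisfies*

$$Q(f)\le U(g)+\rho P(g)\le\rho\,Q(g).$$

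*Proof.* For each $r$, apply Lemma 2 to the move with $x_a=g(a)-r$ if $g(a)\in I_r$, and $x_a=0$ otherwise. In either case $\phi(x_a)=\phi(g(a)-r)$. Sum over $r$. Each $g(a)$ lies in $L$ intervals, so Lemma 3 gives

$$\sum_r\big(Q(f_r)-Q(f)\big)\le L\big(U(g)-Q(f)\big)+\sum_{(a,b)\in\mathcal E}w_{ab}D(g(a),g(b))\le L\big(U(g)+\rho P(g)-Q(f)\big). \tag{4}$$

At termination the left side is non-negative, which proves the first inequality. The second holds because $U(g)\ge0$ and $\rho\ge2$. ∎

The lengths $\sqrt2M$ and $\sqrt M$ prescribed in [7] need not be integers. Rounding either way works.

**Corollary 1.** *The algorithm of Theorem 1 has multiplicative bound*

- *$2+\sqrt2$ for $d(x)=|x|$, when $L$ is $\sqrt2M$ rounded up or down to a positive integer;*
- *$\max\{4\sqrt M,5\}$ for $d(x)=x^2$, when $L$ is $\sqrt M$ rounded up or down to a positive integer.*

*Proof.* In the linear case $\phi(k)=M+k-1$ on $[1,L]$, so

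$$\rho=2+\max\Big\{\frac{2(M-1)}L,\ \frac{L-1}M\Big\}.$$

Both fractions are at most $\sqrt2$, because $\sqrt2(M-1)\le L\le\sqrt2M+1$.

In the quadratic case, $(L-\sqrt M)^2\le1$ gives $\phi(L)=M+L^2-1\le2L\sqrt M$. If $M\ge2$, then $L\le M$, so $\sum_k\phi(k)\le M\phi(L)$ and $\rho=2\phi(L)/L\le4\sqrt M$. If $M<2$, then either $L=1$ and $\rho=2\max\{M,1\}$, or $L=2$, $M>1$ and $\rho=\max\{M+3,\,2+3/M\}$. Both values are at most $5$. ∎

This completes the proof of the bounds.

### 2.3 Comparison with the LP Relaxation

The proof also works when $g$ is fractional. A feasible point $\mu$ of the LP relaxation consists of distributions $\mu_a$ on labels, and distributions $\mu_{ab}$ on pairs of labels with marginals $\mu_a$ and $\mu_b$. Its value is $U(\mu)+P(\mu)$, obtained by replacing each term of (1) by its expectation. We use the threshold rounding of [2] to choose the test move. Lang *et al.* [9] similarly build test moves from LP solutions for the Potts model.

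**Theorem 2.** *In the setting of Theorem 1, $Q(f)\le U(\mu)+\rho P(\mu)$ for every feasible $\mu$.*

*Proof.* Fix $r$. For $1\le k\le L$, put $J_k=[r+k,r+L]$ and $\lambda_k=\phi(k)-\phi(k-1)\ge0$. Draw a single $\tau$ uniformly from $(0,1]$, and let $x_a$ be the number of $k$ with $\mu_a(J_k)\ge\tau$. Then $x_a=k$ with probability $\mu_a(r+k)$ for each $k\ge1$. The sets $J_k$ are nested, so

$$\mathbb E|\phi(x_a)-\phi(x_b)|=\sum_k\lambda_k|\mu_a(J_k)-\mu_b(J_k)|\le\mathbb E_{(i,j)\sim\mu_{ab}}\sum_k\lambda_k\big|\mathbf 1[i\in J_k]-\mathbf 1[j\in J_k]\big|,$$

and the last sum equals $|\phi(i-r)-\phi(j-r)|$. Take expectations in Lemma 2, sum over $r$ and apply Lemma 3. This gives (4) with $\mu$ in place of $g$. ∎

## 3 The Graph as Originally Printed

In [7], the arc $(s,a_1)$ has infinite capacity whenever $f(a)\in I_r$. For pairs containing such a variable, group 3 is omitted or replaced by a single arc. On the moves that remain possible, this contributes the same amounts as group 3 does in the proof of Lemma 1.

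The printed graph therefore minimizes the same function $C$, but only over moves with $x_a\ne0$ whenever $f(a)\in I_r$. Its cuts still bound the energy from above. However, leaving a pair untouched can now cost far more than that pair's energy, and this can push the cut into a harmful move.

**Proposition 1.** *Let $d(x)=|x|$ or $d(x)=x^2$, let $M>3$, and let $L\ge1$. There is a model with minimum energy $0$ and a labelling of energy $2L$ at which the algorithm stops, if it uses the graph printed in [7].*

*Proof.* Use the labels $0,\dots,4L$. Form two groups of pairs, one with $(c,c')=(L,3L)$ and one with $(c,c')=(3L,L)$. For each $k=0,\dots,L-1$, a group contains an isolated pair $(a,b)$ of weight $1$ with

$$\theta_a(c+k)=\theta_a(c')=0,\qquad\theta_b(c+k+1)=\theta_b(c')=0,\qquad\theta_b(c+k)=L+2.$$

All other unary potentials are prohibitively large. Giving each group its label $c'$ costs nothing. Let $f(a)=c+k$ and $f(b)=c+k+1$, so that each pair has energy $1$ and $Q(f)=2L$.

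If a pair cannot use its label $c'$, any change to it raises its energy. So an interval containing neither $L$ nor $3L$ leaves $f$ unchanged.

Any other interval is $[c+k-L+1,\,c+k]$ for some group and some $k$, and it misses that group's $c'$. The cut treats isolated pairs independently, so consider pair $k$ of that group. The option $x_a=0$ is closed, which forces $x_a=L$. Choosing $x_b=0$ then costs $\phi(L)=M+d(L)-1>L+2$, while $x_b=L$ costs $L+2$. The cut chooses the latter, and the energy of this pair rises by $L+1$.

No other pair in that group improves, and the other group saves at most $L$. The total energy rises, so the move is rejected. ∎

Since [7] allows any initial labelling, its bounds require a correction such as the one made in §2.1.

## 4 Discussion

The two terms of $\rho$ have a direct meaning. The height of the profile pays for nearby labels, and its area pays for distant ones. In the linear case, the choice $L\approx\sqrt2M$ balances them. For integer $M$, the same formula gives $2M$ at $L=1$ and $4-2/M$ at $L=M$, in line with [1] and [3].

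Inequality (4) holds for every $f$, not only at termination. If each step uses the best of the $h+L-1$ intervals, any excess of $Q(f)$ over $\rho\min Q$ is multiplied by at most $1-L/(h+L-1)$ per step.

Finally, Lemma 2 needs only that $c_{ab}$ lies between the true truncated distance and $\mathbf 1[x_a=0]\,m_{ab}+|\phi(x_a)-\phi(x_b)|$. Theorems 1 and 2 therefore also hold for the pairwise move energy of [10], which has $M+d(x-1)$ in place of $\phi(x)$. They likewise hold if intervals are clipped and renumbered at the ends of the label set, since this only lowers $c_{ab}$ within that range.
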